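# Limits of multiply robust estimation with non-confounding predictive covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies, covariates that predict the outcome but do not affect treatment can be added to a doubly robust (DR) estimator to reduce its variance. The analyst then holds three working models: a propensity score model, an outcome model given the confounders, and an outcome model given all covariates. Each alone suffices to estimate the average treatment effect (ATE). We show that no estimator is uniformly consistent under the assumption that one of the three is correct. For linear outcome models, an outcome in $[0,1]$ and propensity scores in $[\varepsilon,1-\varepsilon]$, the minimax error for a counterfactual mean converges to

$$\frac{1-2\varepsilon}{2\{\varepsilon^{1/3}+(1-\varepsilon)^{1/3}\}^{3}},$$

and we give an estimator attaining this limit. We then consider causal graphs whose covariates have a common ancestor. We give a necessary and sufficient graphical condition for working models on different valid adjustment sets to admit a multiply robust estimator.

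## 1 Introduction

Baseline covariates in an observational study often include confounders $X$ and further variables $W$ that predict the outcome but are independent of treatment given $X$. Both $X$ and $(X,W)$ are then valid adjustment sets, and each yields a DR estimator (Robins et al., 1994; Bang and Robins, 2005). Building on Cao et al. (2009), Luo et al. (2024) construct variance-minimizing versions of these two estimators. They show that including $W$ cannot increase the asymptotic variance when the propensity score model is correct and the outcome models are nested, and they recommend including it.

The two estimators give different protection when the propensity score model is wrong. One needs a correct regression of the outcome on $X$, and the other a correct regression on $(X,W)$. Neither requirement implies the other, even for nested linear formulas. Can one use $W$ and keep both protections?

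The literature on multiple robustness suggests that one can. Han and Wang (2013) and Chan and Yam (2014) combine several working models, and Li et al. (2020) show that multiply robust estimators can be written as DR estimators. However, all their candidate outcome models describe the same conditional mean, so a model omitting $W$ counts as correct only if $W$ is irrelevant to that mean.

Other related work asks different questions. Robins and Rotnitzky (2001) and Ying (2024) study when DR estimating functions exist. Valid adjustment sets are compared for efficiency by Henckel et al. (2022), Rotnitzky and Smucler (2020) and the preprint arXiv:2612.33308. Kwon and Steiner (2026) discuss problems caused by selecting different covariates for the two models of a DR estimator. Ghosh and Rothenhäusler (2025) allow some adjustment sets to be invalid, in which case the ATE is not identified. To our knowledge, it has not been determined when models on different sets, all known to be valid, can be combined.

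We find that the two protections cannot both be kept, and for a counterfactual mean we compute the exact trade-off between them (Theorem 1). The obstruction also appears in arbitrarily small neighborhoods of well-behaved laws (Theorem 2). In graphs whose covariates have a common ancestor, all propensity score models must use one set, all outcome models must use one set, and the two sets must satisfy the known graphical efficiency ordering (Theorem 3). The lower bounds apply to every estimator and every sample size. They rest on an idea of Robins and Ritov (1997) and Shah and Peters (2020): a continuous covariate can carry information that a finite sample cannot extract.

Section 2 gives the set up. Section 3 treats the sets $X$ and $(X,W)$, Section 4 treats general sets, and Section 5 is a discussion. All proofs are in the supplementary material.

## 2 Set up

### 2.1 Notation and assumptions

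We observe $n$ independent copies of $(X,W,Z,Y)$. Here $X$ and $W$ are real vectors, $Z$ is a binary treatment, and $Y=ZY_1+(1-Z)Y_0$ for potential outcomes $Y_z\in[0,1]$. Let $\mu_z=\mathbb E(Y_z)$, $\tau=\mu_1-\mu_0$ and

$$e_0(X)=\mathrm{pr}(Z=1\mid X),\quad Q_0(X,Z)=\mathbb E(Y\mid X,Z),\quad Q_0(X,W,Z)=\mathbb E(Y\mid X,W,Z).$$

**Assumption 1.** (i) $Z\perp\!\!\!\perp(W,Y_0,Y_1)\mid X$. (ii) $\varepsilon\le e_0(X)\le1-\varepsilon$ for a known $\varepsilon\in(0,1/2)$.

This is the setting of Luo et al. (2024), with a bounded outcome and a quantified overlap condition. Its graph has arrows from $X$ to $Z$, $W$ and $Y$, and from $Z$ and $W$ to $Y$.

### 2.2 Working model conditions

Consider one working model for each of the three functions above. Let $\mathcal M_e$, $\mathcal M_X$ and $\mathcal M_W$ be the sets of laws satisfying Assumption 1 at which the respective model is correct. Our main example is the linear pair

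$$
\begin{aligned}
Q_X(X,Z;\beta)&=\beta_0+\beta_1Z+\beta_2^{\mathrm T}X+\beta_3^{\mathrm T}ZX,\\
Q_W(X,W,Z;\delta)&=\delta_0+\delta_1Z+\delta_2^{\mathrm T}X+\delta_3^{\mathrm T}ZX+\delta_4^{\mathrm T}W+\delta_5^{\mathrm T}ZW .
\end{aligned}\tag{1}
$$

**Assumption 2.** Each working model has a fit computed from the first half of the sample. The fit takes values in $[\varepsilon,1-\varepsilon]$ for a propensity score and in $[0,1]$ for an outcome regression. At every law where the model is correct, the expected absolute error of the fit at an independent covariate value is at most $\rho_n$, in each treatment arm, where $\rho_n\to0$.

For linear or logistic models with a fixed number of terms, truncated least squares gives $\rho_n=O\{(\log n/n)^{1/2}\}$ (Györfi et al., 2002, Chapter 11). Assumption 2 is used only for upper bounds.

For a parameter $\theta$ and a set of laws $\mathcal M$, define

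$$\mathrm{err}(\hat\theta;\mathcal M)=\sup_{P\in\mathcal M}\mathbb E_P|\hat\theta-\theta(P)|,\qquad \mathcal R_n(\theta;\mathcal M)=\inf_{\hat\theta}\mathrm{err}(\hat\theta;\mathcal M).$$

We call an estimator *multiply robust* if its error over the union of the working models tends to zero. Uniformity is needed for this question to have content, because pointwise consistency requires no working model at all (Stone, 1977). The usual DR estimator meets the uniform standard, as (2) below shows.

## 3 Outcome models with and without predictive covariates

### 3.1 General strategies

Let $\mathbb P_n$ denote the average over the second half of the sample. For functions $\lambda\in[0,1/\varepsilon]$ and $q\in[0,1]$ of the covariates, let

$$\hat\mu(\lambda,q)=\mathbb P_n\{q+Z\lambda(Y-q)\}.$$

Its bias for $\mu_1$ is

$$\mathrm{bias}(\lambda,q)=\mathbb E\big[\{e_0(X)\lambda-1\}\{Q_0(X,W,1)-q\}\big].\tag{2}$$

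If $\lambda$ and $q$ depend only on $X$, then $Q_0(X,1)$ may replace $Q_0(X,W,1)$ in (2). Write $\hat e$, $b=\hat Q_X(X,1)$ and $q=\hat Q_W(X,W,1)$ for the three fits. The DR estimators $\hat\mu_X=\hat\mu(1/\hat e,b)$ and $\hat\mu_W=\hat\mu(1/\hat e,q)$ are thus uniformly consistent on $\mathcal M_e\cup\mathcal M_X$ and $\mathcal M_e\cup\mathcal M_W$, respectively.

To connect the two outcome models, we build weights from their fits. Let $k_1=(1-b)q$, $k_0=b(1-q)$ and

$$\lambda_+=\frac{k_1+k_0}{\varepsilon k_1+(1-\varepsilon)k_0},\qquad \lambda_-=\frac{k_1+k_0}{(1-\varepsilon)k_1+\varepsilon k_0},\qquad \Delta=\frac{1-2\varepsilon}{\{\varepsilon^{1/3}+(1-\varepsilon)^{1/3}\}^3},$$

with $\lambda_\pm=2$ when $k_1=k_0=0$.

**Lemma 1.** *Under Assumption 1, for any functions $b(X)$ and $q(X,W)$ with values in $[0,1]$,*

$$\max\{\mathrm{bias}(\lambda_+,q),\,-\mathrm{bias}(\lambda_-,q)\}\le\Delta+\varepsilon^{-1}\mathbb E|b(X)-Q_0(X,1)|.$$

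Both $\hat\mu(\lambda_+,q)$ and $\hat\mu(\lambda_-,q)$ are unbiased when $q$ is correct, and each has a one-sided bias bound when $b$ is correct. For $\gamma\in[0,\Delta]$, we combine the four estimators through medians:

$$\hat\mu_\gamma=\mathrm{med}\Big[\hat\mu_X,\ \hat\mu_W,\ \mathrm{med}\big\{\hat\mu_X,\ \hat\mu(\lambda_+,q)-\gamma,\ \hat\mu(\lambda_-,q)+\gamma\big\}\Big].$$

### 3.2 Comparative analysis of the two outcome models

**Theorem 1.** *(i) For the linear models (1), every $n$, and every estimator $\hat\theta$ of $\mu_1$ or of $\tau$,*

$$\mathrm{err}(\hat\theta;\mathcal M_X)+\mathrm{err}(\hat\theta;\mathcal M_W)\ge\Delta .$$

*(ii) For any working models satisfying Assumption 2, the errors of $\hat\mu_\gamma$ over $\mathcal M_e$, $\mathcal M_X$ and $\mathcal M_W$ are at most $0$, $\Delta-\gamma$ and $\gamma$, respectively, up to an additive $O(\rho_n+n^{-1/2})$.*

*Consequently, for the models (1) and $\mathcal M=\mathcal M_e\cup\mathcal M_X\cup\mathcal M_W$,*

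$$\mathcal R_n(\mu_1;\mathcal M)\to\Delta/2,\qquad \Delta/2\le\mathcal R_n(\tau;\mathcal M)\le\Delta+o(1).$$

Hence an estimator that is uniformly consistent on $\mathcal M_W$ has limiting worst-case error at least $\Delta$ on $\mathcal M_X$, however its nuisance parameters are fitted.

For comparison, $\hat\mu(2,1/2)$ uses no working model and has absolute bias at most $(1-2\varepsilon)/2$. Knowing that one of the three models is exactly correct improves this bound by the factor $\{\varepsilon^{1/3}+(1-\varepsilon)^{1/3}\}^3$. This factor never exceeds 4, and it tends to 1 as overlap weakens.

**Example 1.** Let $\varepsilon=1/9$ and $Y_0=0$. Let $U$ and $Y_1$ be independent Bernoulli variables with means $2/3$ and $1/3$. Treat with probability $1/9$ if $U=1$ and $8/9$ if $U=0$. Set $W=Y_1$ if $U=Y_1$, and $W=2/3$ otherwise. Then $\mathbb E(Y\mid W,Z)=ZW$.

If $X$ encodes $U$, then $Q_0(X,Z)=Z/3$ is linear and $\tau=9/27$. Now keep the same law of $(W,Z,Y)$, but let $X$ encode $W$. This is also an observed law under Assumption 1, with $Q_0(X,W,Z)=ZW$ linear and $\tau=\mathbb E(W)=16/27$. For a sufficiently intricate encoding, a sample of given size cannot distinguish the two cases. The difference is $7/27=\Delta$.

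The laws in Example 1 are extreme, but the obstruction is not confined to such laws. Fix $P_0\in\mathcal M_X\cap\mathcal M_W$, let $\mathcal N_\eta=\{P:|dP/dP_0-1|\le\eta\}$, and define under $P_0$

$$\nu_z(X)=\mathrm{cov}\{Q_0(X,W,1),Q_0(X,W,z)\mid X\}.$$

**Theorem 2.** *Suppose that under $P_0$ the law of $X$ has no atoms and, for some $c>0$,*

$$\varepsilon+c\le e_0\le1-\varepsilon-c,\qquad \mathrm{var}(Y\mid X,W,Z)\ge c,\qquad \nu_1\ge c,\qquad \nu_0\ge0 .$$

*Suppose also that, for all small $t>0$, the outcome model on $X$ contains a function $Q_0(X,Z)+Zh_t(X)$ with $ct\le h_t\le t$. Then there is $c'>0$ such that, for all small $\eta$ and all $n$,*

$$\mathcal R_n\{\tau;(\mathcal M_X\cup\mathcal M_W)\cap\mathcal N_\eta\}\ge c'\eta^2 .$$

The conditions on $\nu_z$ say that $W$ is predictive and does not act in opposite directions in the two arms. The condition on $h_t$ holds, after decreasing $c$, for linear and logistic models with a main effect of treatment. The order $\eta^2$ is sharp: by (2), the DR estimator that uses the nuisance functions of $P_0$ has bias $O(\eta^2)$ on $\mathcal N_\eta$.

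## 4 Working models on general adjustment sets

### 4.1 General strategies

Let $\mathcal G$ be a directed acyclic graph on $V\cup\{Z,Y\}$, where $V$ is a set of baseline covariates and $Z\to Y$ is the only arrow leaving $Z$ or $Y$. In place of Assumption 1, we allow all laws that are Markov with respect to $\mathcal G$ and satisfy $\varepsilon\le\mathrm{pr}(Z=1\mid V)\le1-\varepsilon$. The means are $\mu_z=\mathbb E\{\mathbb E(Y\mid V,Z=z)\}$. We write $\perp$ for d-separation in the graph with $Z\to Y$ removed.

Each working model has a *response* $R\in\{Z,Y\}$ and a set $S\subseteq V$. It describes $\mathrm{pr}(Z=1\mid S)$ if $R=Z$, and $\mathbb E(Y\mid S,Z)$ if $R=Y$.

**Assumption 3.** For each working model, (i) its set is valid, that is, $Z\perp Y\mid S$, and (ii) no $v\in S$ satisfies $R\perp v\mid S\setminus\{v\}$.

Part (ii) is a normalization. When the covariates have a positive density, the true regression does not depend on such a $v$, and deleting $v$ leaves a valid set. For instance, in Section 2 a propensity score model on $(X,W)$ reduces to one on $X$.

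**Assumption 4.** Both $Z$ and $Y$ have a parent in $V$, and exactly one covariate has no parents.

The second requirement says exactly that the graph declares no two covariates to be marginally independent. It holds for the graph of Section 2, and whenever one covariate is an ancestor of all others. The answer will be given by the following condition.

**Condition C.** All propensity score models use the same set $S$, and all outcome models use the same set $T$. If both types are present, then

$$Z\perp T\setminus S\mid S,\qquad Y\perp S\setminus T\mid T.\tag{3}$$

Under this condition, denote the fits by $\hat e_j$ or, in the treated arm, $\hat Q_j$. For each ordered pair of models $(j,k)$, put

$$\hat\mu_{jk}=\begin{cases}
\hat\mu\big(1/\hat e_k,\ 1\{\hat e_j<\hat e_k\}\big)&\text{for two propensity score models},\\
\hat\mu\big(\varepsilon^{-1}1\{\hat Q_j>\hat Q_k\},\ \hat Q_k\big)&\text{for two outcome models},\\
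\hat\mu\big(1/\hat e,\ \hat Q\big)&\text{for one model of each type, with fits }\hat e,\hat Q .
\end{cases}$$

We estimate $\mu_1$ by $\max_j\min_k\hat\mu_{jk}$, treat $\mu_0$ likewise, and let $\hat\tau$ be the difference. This way of aggregating pairwise estimators follows Juditsky and Nemirovski (2020).

### 4.2 Comparative analysis of adjustment sets

**Theorem 3.** *Consider finitely many working models under Assumptions 2–4.*

*(i) If Condition C holds, then $\hat\tau$ has error $O(\rho_n+n^{-1/2})$ over their union.*

*(ii) If Condition C fails, then there are two of the models, $\mathcal M$ and $\mathcal M'$, with the following property. For every $\eta>0$ there are step functions $f$ and $f'$ such that, whenever the two models contain $f$ and $f'$ respectively,*

$$\inf_n\mathcal R_n(\tau;\mathcal M\cup\mathcal M')>0 .$$

*This remains true if we allow only laws on $[0,1]^V\times\{0,1\}^2$ whose density relative to the uniform law lies in $[1-\eta,1+\eta]$.*

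*Thus a collection of responses and adjustment sets admits a multiply robust estimator for every choice of working models if and only if it satisfies Condition C.*

Under Condition C, every correct model is also correct on the pooled set $S\cup T$, so part (i) is a uniform version of the result of Han and Wang (2013). Part (ii) is the new converse: these are the only collections for which multiple robustness can be guaranteed.

Display (3) is the condition under which Henckel et al. (2022) and Rotnitzky and Smucler (2020) show that adjusting for $T$ is at least as efficient as adjusting for $S$. By Theorem 3, it also decides whether a propensity score model on $S$ and an outcome model on $T$ admit a DR estimator of any form.

**Example 2.** Suppose the only back-door path is $Z\leftarrow X_1\to X_2\to Y$, so that $\{X_1\}$ and $\{X_2\}$ are both valid. A propensity score model on $X_1$ can be combined with an outcome model on $X_2$. A propensity score model on $X_2$ and an outcome model on $X_1$ cannot in general be combined, although each alone gives a uniformly consistent estimator.

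## 5 Discussion

Adding predictive covariates to a DR estimator exchanges one form of protection for another. When the propensity score model is in doubt, the variance reduction should be weighed against the relative credibility of the two outcome models.

Three questions remain. First, Theorem 1 gives the exact constant for each counterfactual mean, but gives it only within a factor of two for the ATE. Second, we place no smoothness conditions on the parts of the law left unmodeled, and such conditions can remove the obstruction. Third, Assumption 4 cannot simply be dropped. If the arrow $X\to W$ is deleted in Section 2, averaging a correct fit of $Q_0(X,W,Z)$ over $W$ gives a consistent fit of $Q_0(X,Z)$, and the two outcome models can then be combined. We have no complete criterion for graphs with several parentless covariates.

---

# Supplementary Material

## S1 Preliminaries

A *sign* is a variable with values $\pm1$, and it is *fair* if its mean is zero. The first lemma is Le Cam's two-mixture argument.

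**Lemma S1.** *Fix $n$. Suppose that for every $N$ there are finite families of laws in $\mathcal M$ and in $\mathcal M'$ on which $\theta$ takes fixed values $\theta_A$ and $\theta_B$, respectively. Suppose that the total variation distance between the two averages of the $n$-fold product laws tends to zero as $N\to\infty$. Then every estimator satisfies $\mathrm{err}(\hat\theta;\mathcal M)+\mathrm{err}(\hat\theta;\mathcal M')\ge|\theta_A-\theta_B|$.*

*Proof.* Integrate $|\hat\theta-\theta_A|+|\hat\theta-\theta_B|\ge|\theta_A-\theta_B|$ against the minimum of the two averages, whose mass tends to 1. ∎

Consider a Markov law in which each covariate $v$ consists of a vector $d_v$ of *shown* signs and a vector $h_v$ of *hidden* signs. A *key* $\sigma$ assigns to each $v$ and each $j\in\{\pm1\}^N$ a sign vector $\sigma_v(j)$ of the same length as $h_v$. Identifying signs with binary digits, encode $v$ as the number in $[0,1]$ with digits

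$$d_v,\quad J_v,\quad h_v\,\sigma_v(J_v),\quad\text{then an infinite sequence of independent fair signs}.$$

Here $J_v$ is independent and uniform on $\{\pm1\}^N$, and the product is coordinatewise. A covariate with no hidden part may instead be any real variable, left as it is and counted as shown.

For a fixed key, the encoded covariate is equivalent to $(d_v,h_v)$ together with independent noise. Encoding therefore preserves the Markov property, the means $\mu_z$, and the propensity score and outcome regression on every covariate set. If all covariates are encoded, it also preserves the range of the density relative to the uniform law. Functions of shown signs become step functions that do not depend on $N$ or $\sigma$.

**Lemma S2.** *Let two such laws $A$ and $B$ have the same numbers of signs and the same joint law of the shown parts, $Z$ and $Y$. Averaged over all keys, their encoded $n$-sample laws are within total variation distance $|V|n^22^{-N}$.*

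*Proof.* With probability at least $1-|V|n^22^{-N}$, no two observations have the same $J_v$ for any $v$. On this event the vectors $\sigma_v(J_v)$ are independent and uniform. The vectors $h_v\sigma_v(J_v)$ are then uniform and independent of all other recorded quantities, which have the same law under $A$ and $B$. ∎

## S2 The proof of Lemma 1

Write $\lambda=\lambda_+$, $\bar\varepsilon=1-\varepsilon$ and $Q=Q_0(X,W,1)$. Note that $1/\bar\varepsilon\le\lambda\le1/\varepsilon$. If $k_0k_1>0$, direct calculation gives

$$k_0(\bar\varepsilon\lambda-1)=k_1(1-\varepsilon\lambda)=\frac{1-2\varepsilon}{\varepsilon/k_0+\bar\varepsilon/k_1}\le\Delta.\tag{S1}$$

The inequality follows from Hölder's inequality with three factors:

$$\{b+(1-b)\}\{(1-q)+q\}\Big\{\frac{\varepsilon}{b(1-q)}+\frac{\bar\varepsilon}{(1-b)q}\Big\}\ge(\varepsilon^{1/3}+\bar\varepsilon^{1/3})^3 .$$

If $k_0k_1=0$, the first two expressions in (S1) vanish.

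Given $X$, the quantity $\mathbb E\{(e\lambda-1)(Q-q)\mid X\}$ is affine in the number $e$. By (2), it suffices to bound it at $e=\bar\varepsilon$ and $e=\varepsilon$.

At $e=\bar\varepsilon$, the inequality $Q-q\le Q(1-q)$ bounds the integrand by $QG$, where $G=(1-q)(\bar\varepsilon\lambda-1)\in[0,1/\varepsilon]$. Since $bG\le\Delta$ by (S1),

$$\mathbb E(QG\mid X)\le Q_0(X,1)\sup_wG(X,w)\le\Delta+\varepsilon^{-1}|Q_0(X,1)-b| .$$

At $e=\varepsilon$, the inequality $q-Q\le(1-Q)q$ bounds the integrand by $(1-Q)G'$, where $G'=q(1-\varepsilon\lambda)\in[0,1]$. Since $(1-b)G'\le\Delta$, the same bound follows.

Finally, replacing $(Y,b,q)$ by $(1-Y,1-b,1-q)$ exchanges $\lambda_+$ and $\lambda_-$ and reverses the sign of the bias. ∎

## S3 The proof of Theorem 1

(i) Let $p=\varepsilon^{1/3}/\{\varepsilon^{1/3}+(1-\varepsilon)^{1/3}\}$, so that $\Delta=(1-p)^3-p^3$. Let $U$ and $Y_1$ be independent Bernoulli variables with means $1-p$ and $p$. Given both, let $Z=1$ with probability $\varepsilon$ if $U=1$, and $1-\varepsilon$ if $U=0$. Put $Y=ZY_1$. Put $W=Y_1$ if $U=Y_1$, and $W=1-p$ otherwise.

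Given $W=1-p$ and $Z=1$, the odds of $Y=1$ are

$$\frac{p^2(1-\varepsilon)}{(1-p)^2\varepsilon}=\frac{1-p}{p}.$$

Hence $\mathbb E(Y\mid W,Z)=ZW$ for all three values of $W$. Also,

$$\mathbb E(W)=p(1-p)+(1-p)\{p^2+(1-p)^2\}=p+\Delta .$$

Leave $W$ as it is, and let $X$ consist of two hidden signs. Under law $A$ they code $U$, and under law $B$ they code $W$. Any further coordinates of $X$ and $W$ are set to zero. Both laws satisfy $Z\perp\!\!\!\perp W\mid X$ and the overlap bound, so both are observed laws under Assumption 1.

Under $A$, we have $Q_0(X,Z)=pZ$ and $\mu_1=\tau=p$. Under $B$, we have $Q_0(X,W,Z)=ZW$ and $\mu_1=\tau=p+\Delta$. The encoded laws therefore lie in $\mathcal M_X$ and $\mathcal M_W$, respectively. Lemmas S1 and S2 give the claim.

(ii) Condition on the first half of the sample. The four averages in $\hat\mu_\gamma$ have summands bounded by $1/\varepsilon$ in absolute value. Let $\zeta$ be the sum of their absolute deviations from their conditional means, plus $\varepsilon^{-1}$ times the $L_1$ error of the fit of the correct model. Then $\mathbb E\zeta=O(\rho_n+n^{-1/2})$ uniformly.

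Write $L=\hat\mu(\lambda_+,q)-\gamma$, $H=\hat\mu(\lambda_-,q)+\gamma$ and $M=\mathrm{med}(\hat\mu_X,L,H)$. We use (2) and the fact that a median of three numbers lies between any two of them.

- On $\mathcal M_e$, both $\hat\mu_X$ and $\hat\mu_W$ are within $\zeta$ of $\mu_1$. Hence so is $\hat\mu_\gamma$.
- On $\mathcal M_W$, each of $L$, $H$ and $\hat\mu_W$ is within $\gamma+\zeta$ of $\mu_1$. Hence so are $M$ and $\hat\mu_\gamma$.
- On $\mathcal M_X$, we have $|\hat\mu_X-\mu_1|\le\zeta$. Lemma 1 shows that $L-\mu_1$ and $\mu_1-H$ are at most $\Delta-\gamma+\zeta$. Since $\min(\hat\mu_X,H)\le M\le\max(\hat\mu_X,L)$, both $M$ and $\hat\mu_\gamma$ are within $\Delta-\gamma+\zeta$ of $\mu_1$.

The last display of the theorem follows from (i) and from (ii) with $\gamma=\Delta/2$, applied to each arm. ∎

## S4 The proof of Theorem 2

The following quantities refer to $P_0$. Put $g=Q_0(X,W,1)-Q_0(X,1)$ and

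$$a=t^{1/2},\qquad k=\frac{h_t}{a\nu_1},\qquad b_1=(1-e_0)k,\qquad b_0=-e_0k .$$

For $u=\pm1$, put

$$L_u=1+a(u-b_0)g,\qquad D_{u,z}=a\nu_z(b_z-u)/L_u .$$

Define two conditional laws of $(W,Z,Y)$ given $X$ by their densities relative to $P_0$:

$$\ell^B_u=L_u(1+b_Zu),\qquad \ell^A_u=\ell_u^B\Big\{1+D_{u,Z}\frac{Y-Q_0(X,W,Z)}{\mathrm{var}(Y\mid X,W,Z)}\Big\}.$$

The three factors tilt the laws of $W$ given $X$, of $Z$ given $X$, and of $Y$ given $(X,W,Z)$. Each has conditional mean 1 and equals $1+O(t^{1/2})$ uniformly. Both laws thus keep $Z\perp\!\!\!\perp W\mid X$ and, for small $t$, the overlap bound.

Under $\ell^B_u$, the regression of $Y$ on $(X,W,Z)$ is unchanged. Under $\ell^A_u$ it is shifted by $D_{u,Z}$, so the regression on $X$ in arm $z$ is

$$Q_0(X,z)+a(u-b_0)\nu_z+a\nu_z(b_z-u)=Q_0(X,z)+zh_t(X).$$

Moreover, $L_u(1+b_zu)D_{u,z}=-a\nu_z(1-b_z^2)u$ is odd in $u$. Therefore

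$$\ell^A_1+\ell^A_{-1}=\ell^B_1+\ell^B_{-1}.\tag{S2}$$

Keep the law of $X$. As it has no atoms, we can partition its sample space into $N$ blocks of probability $1/N$. We can also split each block into two parts over which $\nu_1-\nu_0$ has equal integrals. For $\sigma\in\{\pm1\}^N$, let $u(X)$ equal $\sigma_j$ on the first part of block $j$ and $-\sigma_j$ on the second.

The densities $\ell^A_{u(X)}$ and $\ell^B_{u(X)}$ define laws in $\mathcal M_X$ and $\mathcal M_W$. Since $\mathbb E\{u(X)(\nu_1-\nu_0)\}=0$, their treatment effects are

$$\tau_A=\tau(P_0)+\mathbb E(h_t),\qquad \tau_B=\tau(P_0)+\mathbb E\{e_0h_t(\nu_1-\nu_0)/\nu_1\}.$$

Hence $\tau_A-\tau_B=\mathbb E\{h_t(1-e_0+e_0\nu_0/\nu_1)\}\ge\varepsilon ct$.

Now draw $\sigma$ uniformly. Given covariate values $X_1,\dots,X_n$ in distinct blocks, the $u(X_i)$ are independent fair signs, and the two sample laws agree by (S2). The total variation distance is therefore at most $n^2/N$. Take $t$ to be a small multiple of $\eta^2$, so that all these laws lie in $\mathcal N_\eta$, and apply Lemma S1. ∎

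## S5 The proof of Theorem 3(i)

If only one type of model is present, take $S=T$. Generate $Y_1$ from the conditional law of $Y$ given its covariate parents and $Z=1$. Then $(V,Z,Y_1)$ is Markov with respect to the graph without $Z\to Y$. Validity and (3) give

$$e:=\mathrm{pr}(Z=1\mid S)=\mathrm{pr}(Z=1\mid S\cup T),\qquad Q:=\mathbb E(Y\mid T,Z=1)=\mathbb E(Y\mid S\cup T,Z=1),$$

and $\mu_1=\mathbb E(Q)$. Thus $\mathrm{bias}(\lambda,q)=\mathbb E\{(e\lambda-1)(Q-q)\}$ for functions of $S\cup T$.

Condition on the fits. Let model $i$ be correct, and let $\varrho$ be the $L_1$ error of its fit. For every $j$, the estimator $\hat\mu_{ji}$ uses the fit of model $i$ and has absolute bias at most $\varrho/\varepsilon$.

We claim that, for every $k$, the bias of $\hat\mu_{ik}$ is at least $-\varrho/\varepsilon$. For models of different types this is immediate. For two propensity score models, with $q=1\{\hat e_i<\hat e_k\}$,

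$$\mathrm{bias}(1/\hat e_k,q)-\mathrm{bias}(1/\hat e_i,q)=\mathbb E\{e(1/\hat e_k-1/\hat e_i)(Q-q)\}\ge0 .$$

For two outcome models, with $\lambda=\varepsilon^{-1}1\{\hat Q_i>\hat Q_k\}$,

$$\mathrm{bias}(\lambda,\hat Q_k)-\mathrm{bias}(\lambda,\hat Q_i)=\mathbb E\{(e\lambda-1)(\hat Q_i-\hat Q_k)\}\ge0 .$$

This proves the claim. Finally,

$$\min_k\hat\mu_{ik}\le\max_j\min_k\hat\mu_{jk}\le\max_j\hat\mu_{ji},$$

and each of the finitely many averages has sampling error $O(n^{-1/2})$. The other arm is identical. ∎

## S6 The proof of Theorem 3(ii)

We construct two laws of signs to which Lemma S2 applies. The first working model will be correct under one law, and the second under the other. Passing noisy signs and their products along a d-connecting path is a standard device; compare Meek (1995) and arXiv:2612.33308. The additional task here is to match the observed parts of the two laws exactly.

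### S6.1 Preliminaries

**Walks.** All walks are in the graph without $Z\to Y$ and may repeat vertices. A walk is *open* given a set if its colliders lie in the set and its other interior vertices lie outside it. Two vertices are d-connected exactly when an open walk joins them (Shachter, 1998). Since $Z$ and $Y$ have no children in this graph, they cannot be interior to a walk that is open given covariates.

If Condition C fails, we can find a model $\mathcal M$ with response $R$ and set $S$, a model $\mathcal M'$ with response $R'$ and set $T$, and a vertex $v\in T\setminus S$, as in one of two cases. From here on, $S$ and $T$ denote these sets, whatever the responses are.

- *Case 1: $R=R'$, and a walk $\Gamma_2$ from $R$ to $v$ is open given $S$ and given $T$.* This arises from two models of the same type with different sets. Label them so that some $w$ lies in $T\setminus S$. Assumption 3(ii) gives a walk from $R$ to $w$ that is open given $T\setminus\{w\}$. Stop it at its first vertex $v$ in the symmetric difference of $S$ and $T$, and exchange the models if $v\in S$.
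- *Case 2: $R\ne R'$, a walk $\Gamma_1$ from $R$ to $v$ is open given $S$, and a walk $\Gamma_2$ from $R'$ to $v$ is open given $T$.* This arises when (3) fails, which gives $v$ and $\Gamma_1$. Assumption 3(ii) gives $\Gamma_2$. We stop both walks at their first visit to $v$.

**Copies.** Fix $\delta\in(0,1)$. A *copy* of $x\in[-1,1]$ is a sign drawn with fresh randomness and conditional mean $\delta x$. Each sign below is held by a covariate and is generated from signs held by that covariate or its parents. The resulting laws are therefore Markov. Signs are hidden unless declared shown.

The parentless covariate holds a pair of signs $u=(u_1,u_2)$, uniform unless stated otherwise. Every other covariate holds coordinatewise copies of the pair held by one chosen parent. Let $\mathcal U$ be the collection of all these pairs. By Assumption 4, they all descend from the same initial pair.

**Circuits.** A *top* of a walk is a position into which no arrow of the walk points. On a walk starting at a response, tops and colliders alternate, and the first and last of them are tops.

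The *circuit* on such a walk places one sign at every position after the response. Signs at tops are independent and fair unless stated otherwise. Every other sign is a copy of the product of the signs at the adjacent positions that point into it. Let $r$ and $r^*$ be the signs at the first and last tops.

We use two facts, in which densities are relative to the uniform law and $c$ is a power of $\delta$.

- **(F1)** If all tops after the first are fair, then given $r$, the signs at the colliders and the last position have density $1+cr\xi$, where $\xi$ is their product.
- **(F2)** If there is a collider and the intermediate tops are fair, then given $(r,r^*)$, the signs at the colliders have density $1+crr^*\xi$, where $\xi$ is their product.

To verify these, take the conditional mean of the product of a subset of the listed signs, given all tops. If the subset contains exactly one of two consecutive listed signs, this mean has the fair top between them as a factor, and so averages to zero. Only the empty and full subsets remain.

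**Lemma S3.** *Suppose $r$ is a copy of a function of one sign $u^\circ$ in $\mathcal U$, held at the first top, and the later tops are drawn independently of all else. Suppose the shown signs of the circuit are those in (F1) or (F2), with density $1+cr\xi$ given $r$ for some $c>0$. Pass successive copies of $u^\circ$ along the walk from the first top to the parent of the response. Then some function $\phi$ of the signs held by this parent satisfies*

$$\mathbb E(\phi\mid\mathcal U,\text{ shown signs of the circuit})=\xi .$$

*Proof.* Let $\bar r=\mathbb E(r\mid u^\circ)\in(-1,1)$. By Bayes' rule, the conditional mean of $r$ given $\mathcal U$ and the shown signs is

$$\frac{\bar r+c\xi}{1+c\bar r\xi}=\alpha_0(u^\circ)+\alpha_1(u^\circ)\xi,\qquad \alpha_1>0 .$$

Thus $\{r-\alpha_0(u^\circ)\}/\alpha_1(u^\circ)$ has conditional mean $\xi$. Write it as a multilinear polynomial in $(r,u^\circ)$. The parent holds $j$-fold copies $r'$ and $u'$ of these signs, for some $j\ge0$, made with independent noise. Substitute $\delta^{-j}r'$ and $\delta^{-j}u'$ to obtain $\phi$. ∎

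### S6.2 Two laws for the covariates

Under both laws, one sign is shown at each collider of $\Gamma_2$ and one at $v$. Their product $\xi_2$ is a function of signs held in $T$. In Case 2, if $\Gamma_1$ has colliders, one sign is also shown at each of them. Their product $\xi_1$ is a function of signs held in $S$.

In all other situations, put $\xi_1=0$ and omit the first coordinate of every pair in $\mathcal U$. In this way $\xi=(\xi_1,\xi_2)$ and $u$ always take the same number of values.

**Lemma S4.** *There are laws $A$ and $B$ for the covariate signs, and functions $\phi_A$ and $\phi_B$ of the signs held by a parent of $R$ and a parent of $R'$, respectively, with the following properties.*

*(a) The law of $\xi$ is the same under $A$ and $B$. Under each, given $\xi$, the shown signs are uniform on their possible values and independent of $\mathcal U$ and the corresponding $\phi$ jointly.*

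*(b) Under each law, and for the pair $u'$ held by any covariate, the matrix $\mathrm{pr}(u'\mid\xi)$ is invertible.*

*(c) Under $B$, $\mathbb E(\phi_B\mid\mathcal U,\xi,\text{ signs held in }T)=\xi_2$.*

*(d) Under $A$, $\mathbb E(\phi_A\mid\mathcal U,\text{ signs held in }S)=\xi_1$, and $\kappa:=\mathbb E\{(\phi_A-\xi_1)\xi_2\}\neq0$.*

*Proof.* **Law $B$.** Run the circuit on $\Gamma_2$ with $r$ a copy of the $u_2$ held at its first top. Show the signs in (F1), and take $\phi_B$ from Lemma S3. If $\xi_1\ne0$, also run the circuit on $\Gamma_1$, with $r$ a copy of the $u_1$ held at its first top and $r^*$ a copy of 1. Show its collider signs.

Given $\mathcal U$, the two circuits are independent. Since $\Gamma_2$ is open given $T$, the only signs of its circuit held in $T$ are the shown ones. This proves (c), for any law of the initial pair.

If the initial pair is uniform, the two coordinates evolve independently, each nonzero $\xi_j$ is fair, and $\mathbb E(u'_j\xi_j)>0$. The matrix in (b) is then a tensor product of invertible $2\times2$ matrices. It stays invertible for initial laws near uniform.

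In general, the moments $\mathbb E\xi_1$, $\mathbb E\xi_2$ and $\mathbb E\xi_1\xi_2$ are fixed positive multiples of the corresponding moments of the initial pair, with only the second present if $\xi_1=0$. So every law of $\xi$ near uniform arises from an initial law near uniform.

**Law $A$ in Case 1.** Let $t\in(0,1)$. The first top of $\Gamma_2$ holds an extra fair sign $a$. Run the circuit with $r$ a copy of $(u_2+ta)/2$, using the $u_2$ held there, and show the signs in (F1). Pass copies of $a$ along the walk to the parent of $R$, and let $\phi_A$ be the one held there.

Apart from $\mathcal U$, the set $S$ holds only the collider signs. These exclude the shown sign at $v$, so by (F1) they are independent of $(\mathcal U,\phi_A)$. Hence the conditional mean in (d) is $0=\xi_1$. By (F1) again, $\kappa$ is a positive multiple of $t$.

**Law $A$ in Case 2.** Let $t\in(0,1)$, and first run the circuit on $\Gamma_1$.

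- If $\Gamma_1$ has no collider, its top is fair, and $\phi_A$ is its sign at the position next to $R$.
- Otherwise, let $r$ be a copy of $(u_1+t)/2$, using the $u_1$ held at the first top, and let $r^*$ be a copy of 1. Show the collider signs, and take $\phi_A$ from Lemma S3.

In either situation, let $b$ be the last sign of this circuit, which is hidden at $v$.

Next run the circuit on $\Gamma_2$, with its first top a copy of 1, and show its collider signs. Keep its last sign $b'$ hidden. In its place, $v$ shows a copy of $b'(u_2+tb)/2$, using the $u_2$ held at $v$. By (F1), given $\mathcal U$ and the signs on $\Gamma_1$, the shown signs on $\Gamma_2$ have density $1+c(u_2+tb)\xi_2$ for some $c>0$.

The signs on $\Gamma_2$ other than the one shown at $v$ are independent of $\mathcal U$ and the signs on $\Gamma_1$. Also $v\notin S$, and on $\Gamma_1$ the set $S$ holds only collider signs. This proves the conditional mean in (d). That identity removes the $u_2$ term from $\kappa$, leaving

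$$\kappa=ct\,\mathbb E\{(\phi_A-\xi_1)b\}.$$

If $\Gamma_1$ has no collider, the expectation is a power of $\delta$. Otherwise $\phi_A$ is independent of $b$ and $\mathbb E\phi_A=\mathbb E\xi_1$, so the expectation equals $-\mathrm{cov}(\xi_1,b)$. By (F2), this covariance is a positive multiple of $\mathbb E(r)\,\mathrm{cov}(r^*,b)$. It is nonzero because $\mathbb E(r)=\delta t/2$ and $b$ is either $r^*$ or an iterated copy of $r^*$.

**Matching the laws.** In both cases, law $A$ is continuous in $t$. At $t=0$, the vector $\xi$ is uniform and (b) holds by the argument given for $B$. Fix a small $t>0$, and choose the initial law in $B$ to reproduce the law of $\xi$ under $A$. The rest of (a) holds because each conditional density above depends on the shown signs only through $\xi$. Finally, add independent fair hidden signs so that both laws have the same numbers of signs. ∎

### S6.3 The formal proof of Theorem 3(ii)

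Let $Y$ be binary, with success probability $1/2$ when $Z=0$. Write

$$p_Z=\mathrm{pr}(Z=1\mid V),\qquad p_Y=\mathrm{pr}(Y=1\mid V,Z=1),$$

so that $\tau=\mathbb E(p_Y)-1/2$. Both probabilities will be functions of $\mathcal U$ and $\phi$. By (a), the joint law of the shown signs, $Z$ and $Y$ is determined by the law of $\xi$ and the two *observed regressions*

$$m_Z(\xi)=\mathbb E(p_Z\mid\xi),\qquad m_Y(\xi)=\mathbb E(p_Zp_Y\mid\xi)/m_Z(\xi).$$

For small $s>0$, put $f=1/2+s\xi_1$ and $g=1/2+s\xi_2$.

**Completing law $A$.** Set $p_R=1/2+s\phi_A$. Let the probability for the other response be a function of the pair $u'$ held by one of its parents, chosen so that its observed regression is $g$.

This requirement is a linear system. Its matrix is $\mathrm{pr}(u'\mid\xi)$ if the other response is $Z$, and $\mathrm{pr}(u'\mid\xi,Z=1)$ if it is $Y$. Both matrices are stochastic, and the second tends to the first as $s\to0$. By (b), there is a solution of the form $1/2+O(s)$. By (d), the regression of $R$ on $S$ is $f$, in the treated arm if $R=Y$.

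If $R=Z$, then $m_Y=g$, and (d) gives $\mu_1=\mathbb E(p_Zp_Y/f)=\mathbb E(p_Zg/f)$. Using (d) once more,

$$\mu_1-\mathbb E(m_Y)=s\,\mathbb E\{(\phi_A-\xi_1)g/f\}=s^2\,\mathbb E\{(\phi_A-\xi_1)\xi_2/f\}.$$

If $R=Y$, then $m_Z=g$, so $\mathbb E(m_Y)=\mathbb E(p_Zp_Y/g)$ and $\mu_1=\mathbb E(f)=\mathbb E(p_Zf/g)$. Now $1/g=(1/2-s\xi_2)/(1/4-s^2)$, and $\mathbb E\{p_Z(\phi_A-\xi_1)\}=0$ by (d). Hence

$$\mu_1-\mathbb E(m_Y)=\frac{s^2\,\mathbb E\{p_Z(\phi_A-\xi_1)\xi_2\}}{1/4-s^2}.$$

In both situations, for small $s$, law $A$ satisfies

$$\mu_1-\mathbb E(m_Y)=2\kappa s^2+O(s^3)\neq0 .\tag{S3}$$

**Completing law $B$.** Keep the functions $m_Z$ and $m_Y$ from law $A$. Both are $1/2+O(s)$. The function $m_{R'}$ depends on $\xi_2$ only, because $\xi_1=0$ in Case 1 and $m_{R'}=g$ in Case 2. Write it as $f'=c_0+c_1\xi_2$, and set $p_{R'}=c_0+c_1\phi_B$.

For the other response, use (b) to choose a function of the pair held by one of its parents whose conditional mean given $\xi$ is the corresponding $m$. Both probabilities are $1/2+O(s)$. By (c),

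$$\mathbb E(p_Z\mid\xi)=m_Z,\qquad \mathbb E(p_Y\mid\xi)=m_Y,\qquad \mathbb E(p_Zp_Y\mid\xi)=m_Zm_Y ,$$

and the regression of $R'$ on $T$ is $f'$, in the treated arm if $R'=Y$. Thus $B$ has the same observed regressions as $A$, but has $\mu_1=\mathbb E(m_Y)$.

**Conclusion.** The two laws agree on the shown signs, $Z$ and $Y$. By (S3), they have different values of $\tau$. After encoding, $f$ and $f'$ are fixed step functions of $S$ and $T$, extended by $1/2$ in the control arm for an outcome model. For every key, the encoded laws therefore belong to $\mathcal M$ and $\mathcal M'$, respectively. Lemmas S1 and S2 give

$$\mathcal R_n(\tau;\mathcal M\cup\mathcal M')\ge|\tau_A-\tau_B|/2>0\qquad\text{for every }n .$$

The number of signs depends only on the graph and the walks. Choosing first $\delta$, then $t$, then $s$ small enough puts all densities in $[1-\eta,1+\eta]$ and ensures the overlap bound. ∎
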